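# Sharp Linear Convergence of SMO with Second Order Working Set Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SMO method of Fan, Chen, and Lin (2005) is known to reduce the objective gap by a fixed factor in every late iteration if the kernel matrix is positive definite and the solution is nondegenerate. This paper determines what holds without these assumptions. For any symmetric kernel matrix, the gap eventually contracts in every $d+1$ iterations, where $d$ is the number of degenerate variables at the limit. For every $d$ this number is optimal, even for positive definite kernels. We also bound the whole run on $l$ variables by $O(\log(1/\epsilon))$ iterations, uniformly in the starting point, with or without shrinking. On well-conditioned problems with instance weights, the worst case is shown to be $2^{\Theta(l)}\log(1/\epsilon)$.

**Keywords:** support vector machines, sequential minimal optimization, linear convergence, degeneracy, indefinite kernels, shrinking

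## 1. Introduction

A support vector machine (SVM) with labels $y_t\in\{1,-1\}$ and a symmetric $l\times l$ kernel matrix $K$ is trained by solving

$$\min_\alpha\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_t\le C_t,\quad y^T\alpha=0,\tag{1}$$

where $Q_{st}=y_sy_tK_{st}$ and $e=(1,\dots,1)^T$. The bounds $C_t$ all equal $C$ unless the instances are weighted. With $x_t=y_t\alpha_t$, this is the case $p=y$ of

$$\min_x\ f(x)=\tfrac12x^TKx-p^Tx\quad\text{subject to}\quad L_t\le x_t\le U_t,\quad e^Tx=\text{constant}.\tag{2}$$

We study (2) with finite bounds $L_t<U_t$ and more than one feasible point. Write $G=-\nabla f(x)$ and

$$I_{\rm up}=\{t\mid x_t<U_t\},\quad I_{\rm low}=\{t\mid x_t>L_t\},\quad m=\max_{t\in I_{\rm up}}G_t,\quad M=\min_{t\in I_{\rm low}}G_t.$$

A feasible point is stationary exactly when its *violation* $v=m-M$ is nonpositive. Solvers stop when $v\le\epsilon$.

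Sequential minimal optimization (SMO) (Platt, 1998) changes two variables at a time. LIBSVM (Chang and Lin, 2011) uses the following version. Fix $\tau>0$, let $a_{ij}=K_{ii}+K_{jj}-2K_{ij}$, and let $\bar a_{ij}$ equal $a_{ij}$ if $a_{ij}>0$ and $\tau$ otherwise. The unit vectors are $e_t$.

**Algorithm 1 (Fan et al., 2005, Algorithm 2 with WSS 3)**

1. Take a feasible $x^1$ and set $k=1$.
2. Stop if $v(x^k)\le0$. Otherwise choose $i\in I_{\rm up}$ with $G_i=m$, and
$$j\in\arg\max_t\{(G_i-G_t)^2/\bar a_{it}\mid t\in I_{\rm low},\ G_t<G_i\}.$$
3. Put $b_k=G_i-G_j$ and $\theta_k=\min\{b_k/\bar a_{ij},\ U_i-x_i^k,\ x_j^k-L_j\}$.
4. Set $x^{k+1}=x^k+\theta_k(e_i-e_j)$, increase $k$, and return to Step 2.

A step is *full* if $\theta_k=b_k/\bar a_{ij}$ and *clipped* otherwise.

The linear convergence theorem of Fan et al. needs a positive definite $K$ and a nondegenerate solution, and it applies only after an unspecified number of iterations. We improve it in two ways, each with a matching example.

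- For any symmetric $K$, the gap eventually contracts by an explicit factor in every $d+1$ iterations, where $d$ counts the degenerate variables (Theorem 6). Fewer iterations do not suffice (Theorem 8).
- The whole run takes $O(\log(1/\epsilon))$ iterations, with a constant independent of $x^1$ (Theorem 5), also under shrinking (Theorem 7). This constant must be exponential in $l$ (Theorem 10).

Section 2 reviews earlier work and develops two estimates. Section 3 proves the upper bounds, and Section 4 extends the iteration bound to shrinking. The examples are in Section 5, and Section 6 concludes.

## 2. Existing Results and New Estimates

We first recall what is known, and then treat the two obstacles: clipped steps and lack of convexity.

### 2.1 Existing Results

Our starting point is the following result, which builds on Lin (2001b).

**Theorem 1 (Fan et al., 2005, Theorem 6; Chen et al., 2006, Theorem 8)** *Consider (1) with a common bound $C$, a positive definite $K$, and solution $x^*$. Suppose that $m(x^*)=M(x^*)=b^*$, and that $G_t(x^*)=b^*$ only when $L_t<x_t^*<U_t$. Then for some $c<1$ and all large $k$,*
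$$f(x^{k+1})-f(x^*)\le c\,(f(x^k)-f(x^*)).$$

The closest later work is List and Simon (2009). For suitably implemented methods, including the LIBSVM selections, they reach objective accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations on strictly convex problems and $O(1/\epsilon)$ iterations on general convex ones.

Linear rates without strict convexity are known for other methods. These include Gauss–Southwell-q rules (Tseng and Yun, 2009; Ramesh et al., 2023), random pairs (She and Schmidt, 2017), almost cyclic pairs (Lee and Yun, 2026), and cyclic descent without the equality constraint (Wang and Lin, 2014; Gladin and Ibodova, 2026). Rinaldi and Zeffiro (2020) obtain asymptotic linear rates on nonconvex quadratics for Frank–Wolfe methods modified to absorb short steps. Ramesh et al. (2023, Section 3) point out why Algorithm 1 is harder: a clipped step may gain arbitrarily little.

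### 2.2 An Estimate for Clipped Steps

Define
$$\Lambda=\max\Big\{\max_{i\ne j}\bar a_{ij},\ \max_{s,t,i,j}|(e_s-e_t)^TK(e_i-e_j)|\Big\},\qquad\sigma=\Big(\min_{i\ne j}\bar a_{ij}/\Lambda\Big)^{1/2}\le1.$$
Let $m_k,M_k,v_k$ denote values at $x^k$, and let $\Delta_k=f(x^k)-f(x^{k+1})$.

An index attaining $M_k$ is a candidate for $j$, so $b_k^2/\bar a_{ij}\ge v_k^2/\Lambda$. Also $\Delta_k=b_k\theta_k-a_{ij}\theta_k^2/2$ and $a_{ij}\theta_k\le\bar a_{ij}\theta_k\le b_k$. Hence

$$\sigma v_k\le b_k\le v_k,\qquad \Delta_k\ge\tfrac12b_k\theta_k\ge\tfrac12\sigma^2\Lambda\theta_k^2>0,\tag{3}$$

$$\Delta_k\ge v_k^2/(2\Lambda)\quad\text{if step $k$ is full.}\tag{4}$$

The violation is discontinuous in $x$, but a short step cannot raise it by much.

**Lemma 2** *For all $s,t$, step $k$ increases each of $G_s-G_t$, $m-G_t$, $G_t-M$, and $v$ by at most $\Lambda\theta_k$.*

**Proof** For $G_s-G_t$ this follows from the definition of $\Lambda$. Only $j$ can enter $I_{\rm up}$, and $G_j(x^k)<m_k$. Only $i$ can enter $I_{\rm low}$, and $G_i(x^k)>M_k$. Thus $G_s(x^k)\le m_k$ for every $s\in I_{\rm up}(x^{k+1})$, and $G_s(x^k)\ge M_k$ for every $s\in I_{\rm low}(x^{k+1})$. Apply the first claim to the indices attaining $m_{k+1}$ and $M_{k+1}$. ■

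The next lemma is a quantitative form of the counting idea in the convergence proof of Lin (2001a).

**Lemma 3** *(a) Let $W$ be a set of consecutive iterations containing either a full step or two clipped steps that stop the same variable at the same bound. Then*
$$\sum_{k\in W}\Delta_k\ge\frac{\sigma^2}{2\Lambda}\min_{k\in W}v_k^2.$$
*(b) If $k>2l+1$ and $v_k>0$, then $f(x^{k-2l-1})-f(x^k)\ge\sigma^2v_k^2/(8\Lambda)$.*

**Proof** (a) We claim that some $r\in W$ has $b_r\le\Lambda\sum_W\theta_k$. This is clear if step $r$ is full.

Otherwise a variable $t$ reaches a bound, leaves it, and returns. For an upper bound it is selected successively as $i,j,i$, and for a lower bound as $j,i,j$. In both cases it is $i$ at some $q\in W$ and $j$ at a later $r\in W$. Then $m-G_t$ equals $0$ at $x^q$ and $b_r$ at $x^r$, so Lemma 2 gives the claim.

By (3),
$$\sum_W\Delta_k\ge\frac12\Big(\min_Wb_k\Big)\sum_W\theta_k\ge\frac{(\min_Wb_k)^2}{2\Lambda}\ge\frac{\sigma^2}{2\Lambda}\min_Wv_k^2.$$

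(b) There are only $2l$ bounds, so (a) applies to $W=\{k-2l-1,\dots,k-1\}$. For $r\in W$, Lemma 2 and (3) give
$$v_{r+1}^2-v_r^2\le2\Lambda v_r\theta_r+\Lambda^2\theta_r^2\le6\Lambda\Delta_r/\sigma^2.$$
Summing from the iteration of $W$ with the smallest violation, and using (a), yields $v_k^2\le(2+6)\Lambda\sigma^{-2}\sum_W\Delta_r$. ■

### 2.3 Singular and Indefinite Kernel Matrices

Divide the feasible set into at most $3^l$ *cells*, according to whether each variable is at its lower bound, at its upper bound, or *free*. Let $S(x)$ be the set of free indices. Put $\omega(x)=\max_{s,t\in S(x)}(G_s-G_t)$, with $\omega=0$ if $S(x)$ is empty. Free indices belong to both $I_{\rm up}$ and $I_{\rm low}$, so $\omega\le\max\{v,0\}$.

For an index set $S$, let $T_S$ be the space of vectors supported on $S$ whose entries sum to zero. Let $P_S$ be the orthogonal projector onto $T_S$, and let $K_S=P_SKP_S$.

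Quadratic programs are known to satisfy a local Łojasiewicz inequality with exponent $1/2$ (Luo and Tseng, 1992; Li and Pong, 2018). We need an elementary version that holds on whole cells.

**Lemma 4** *(a) Let $x$ be feasible and $S=S(x)$. Suppose $\hat x\in x+T_S$ satisfies $P_SG(\hat x)=0$. If every positive eigenvalue of $K_S$ is at least $\mu>0$, then*
$$f(x)-f(\hat x)\le|S|\,\omega(x)^2/(8\mu).$$
*(b) There are a constant $\gamma$ and a number $f_\Gamma$ for each cell $\Gamma$ such that*
$$|f(x)-f_\Gamma|\le\gamma\,\omega(x)^2\quad\text{for all }x\in\Gamma.\tag{5}$$
*If, for every $S$, all eigenvalues of $K_S$ on $T_S$ have modulus at least $\mu>0$, one may take $\gamma=l/(8\mu)$.*

**Proof** (a) With $z=x-\hat x$, we have $f(x)-f(\hat x)=\frac12z^TK_Sz$ and $K_Sz=-P_SG(x)$. Diagonalizing $K_S$ shows that $z^TK_Sz\le\|K_Sz\|^2/\mu$. The numbers $G_t$, $t\in S$, lie in an interval of length $\omega$, so $\|P_SG\|^2\le|S|\omega^2/4$.

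(b) The set $S$ and the affine space $x+T_S$ are the same for all $x\in\Gamma$. If this space contains a zero $\hat x$ of $P_SG$, feasible or not, set $f_\Gamma=f(\hat x)$. The calculation in (a) then bounds $|f(x)-f_\Gamma|$, with $\mu$ a lower bound on the moduli of the nonzero eigenvalues of $K_S$. Such a zero exists whenever $K_S$ is nonsingular on $T_S$.

If there is no zero, the image of the space under $P_SG$ is a closed affine set missing the origin. Then $\omega$ is bounded away from zero on $\Gamma$. Since $f$ is bounded there, (5) holds with $f_\Gamma=0$ and a large $\gamma$. Take the largest constant over all cells. ■

## 3. Theoretical Properties

We begin with the whole run. Fix $\gamma$ as in (5), let $V$ be the supremum of $v$ over the feasible set, and define
$$N=3^l(2l+1)\big(1+64\gamma\Lambda/\sigma^2\big).$$
None of these depends on the starting point. As in the quantitative Sard theorem of Yomdin (1983), the proof uses the fact that nearly critical values lie in a few short intervals.

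**Theorem 5 (Iteration bound)** *Let $K$ be any symmetric matrix. For each $r>0$, at most $N$ iterates of Algorithm 1 satisfy $r<v_k\le2r$. Hence, for $0<\epsilon<V$, at most*
$$N\lceil\log_2(V/\epsilon)\rceil$$
*iterates have $v_k>\epsilon$.*

**Proof** Fix a cell $\Gamma$, and let $k_0<k_1<\cdots$ be the indices with $x^k\in\Gamma$ and $r<v_k\le2r$. By (5), their objective values lie in an interval of length $8\gamma r^2$. Since $k_{q+2l+1}-(2l+1)\ge k_q$ and $f$ decreases, Lemma 3(b) gives
$$f(x^{k_q})-f(x^{k_{q+2l+1}})\ge\sigma^2r^2/(8\Lambda).$$
At most $64\gamma\Lambda/\sigma^2$ successive drops of this size fit in the interval. So the list has at most $(2l+1)(1+64\gamma\Lambda/\sigma^2)$ members. Sum over the cells, and then over $r=\epsilon,2\epsilon,4\epsilon,\dots$. ■

The bound counts all iterates with $v_k>\epsilon$, including those spent leaving saddle points after the violation has once been small.

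Our main theorem describes the final rate, which does not involve the factor $3^l$.

**Theorem 6 (Linear convergence)** *Let $K$ be any symmetric matrix, and suppose Algorithm 1 generates an infinite sequence. Then $x^k$ converges to a stationary point $x^*$ with $m(x^*)=M(x^*)=b^*$. Define*
$$E=\{t\mid G_t(x^*)=b^*\},\qquad D=E\setminus S(x^*),\qquad d=|D|,\qquad h_k=f(x^k)-f(x^*).$$
*Let $\mu_*$ be the smallest positive eigenvalue among the matrices $K_S$ with $E\setminus D\subseteq S\subseteq E$, and let $\eta=4\mu_*/(|E|\Lambda)$. For all large $k$,*

$$h_{k+d+1}\le\frac{h_k}{1+\sigma^2\eta}\tag{6}$$

*and*

$$h_{k+d\cdot d!+1}\le(1-\eta)\,h_k.\tag{7}$$

*Moreover, $\|x^k-x^*\|$ is bounded by a decreasing geometric sequence.*

**Proof** *The limit.* Theorem 5 gives $\sum_kv_k\le N(V+V/2+\cdots)=2NV$. Since $\theta_k\le v_k/(\sigma^2\Lambda)$, the steps are summable, and $x^k$ has a limit $x^*$.

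By Lemma 2, the bounded sequence $m_k-G_1(x^k)$ has summable increases, so it converges. As $v_k\to0$, the sequences $m_k$ and $M_k$ have a common limit $b^*$. Define $E$ with this $b^*$. For all large $k$:

(i) If $x_t^k$ is at a bound, then $x_t^k=x_t^*$.

(ii) All free indices and both selected indices belong to $E$, because they satisfy $M_k\le G_t(x^k)\le m_k$.

By (i), $I_{\rm up}(x^*)\subseteq I_{\rm up}(x^k)$ and $I_{\rm low}(x^*)\subseteq I_{\rm low}(x^k)$. Thus $m(x^*)\le b^*\le M(x^*)$. By (ii), $x^k-x^*$ is supported on $E$. It sums to zero, and it is nonzero because $f$ decreases strictly. A positive entry gives an index in $E\cap I_{\rm up}(x^*)$, and a negative entry gives one in $E\cap I_{\rm low}(x^*)$. Hence $m(x^*)=M(x^*)=b^*$.

*The gap.* For large $k$, the set $S=S(x^k)$ satisfies $E\setminus D\subseteq S\subseteq E$, $x^*\in x^k+T_S$, and $P_SG(x^*)=0$. Since $h_k>0$, the matrix $K_S$ has a positive eigenvalue, so $\mu_*$ is defined. Lemma 4(a) gives

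$$v_k^2/(2\Lambda)\ge\eta h_k.\tag{8}$$

*Proof of (6).* By (i) and (ii), a late clipped step can stop only a variable $t\in D$, and only at the bound $x_t^*$. So Lemma 3(a) applies to any $d+1$ consecutive late iterations. With (8), it gives $h_k-h_{k+d+1}\ge\sigma^2\eta\,h_{k+d+1}$.

*Proof of (7).* By (4) and (8), a late full step has $h_{k+1}\le(1-\eta)h_k$. It remains to show that at most $d\cdot d!$ consecutive late steps are clipped. We count them as Lacoste-Julien and Jaggi (2015) count swap steps.

Let $\nu$ be the number of $t\in D$ with $x_t^k\ne x_t^*$. A clipped step brings one such variable to $x_t^*$. It therefore starts with $\nu\ge1$, and it lowers $\nu$ unless the other selected variable lies in $D$ and leaves its bound. In that case $\nu$ is unchanged, and the step exchanges two entries of $x^k-x^*$ indexed by $D$. No iterate repeats, so a run of clipped steps has at most $d!$ steps for each $\nu\in\{1,\dots,d\}$.

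Finally, (3) gives $\theta_k^2\le2h_k/(\sigma^2\Lambda)$. Summing the tail of the steps proves the last assertion. ■

The nondegeneracy assumption of Theorem 1 says exactly that $d=0$. Then (7) reads $h_{k+1}\le(1-\eta)h_k$, so the conclusion of Theorem 1 holds at the limit point without any definiteness. If $K$ is positive definite, then $\mu_*\ge\lambda_{\min}(K)$. Inequality (7) does not contain $\sigma$, which can be tiny for the usual choice $\tau=10^{-12}$.

## 4. Extensions

Support vector regression and one-class SVM have the form (2), so both theorems cover them. Theorem 1 cannot apply to the usual regression dual, whose Hessian is always singular. The proofs also cover the maximal violating pair (Keerthi et al., 2001), since they use only $G_i=m$ and $b_k^2/\bar a_{ij}\ge v_k^2/\Lambda$.

Shrinking (Joachims, 1998) needs a further argument, because variables may be removed wrongly. Let $m_A,M_A,v_A$ be computed over an active index set $A$.

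**Algorithm 2 (Algorithm 1 with shrinking)**

1. Set $A=\{1,\dots,l\}$. Stop if $v\le\epsilon$.
2. Delete from $A$ any number of indices $t$ with $G_t<M_A$ or $G_t>m_A$.
3. Perform one iteration of Algorithm 1 within $A$.
4. If $v_A>\epsilon$, go to Step 2. Otherwise go to Step 1.

A *phase* runs from one visit to Step 1 to the next. It *fails* if the algorithm does not then stop.

**Theorem 7 (Shrinking)** *For any symmetric $K$, any starting point, any choices in Step 2, and $0<\epsilon<V$, at most $3^l(1+4\gamma\Lambda/\sigma)$ phases fail. Algorithm 2 stops within $N(\lceil\log_2(V/\epsilon)\rceil+2)$ iterations.*

**Proof** Step 2 changes neither $m_A$ nor $M_A$, and it deletes no free index. Thus $\omega\le\max\{v_A,0\}$. Within a phase, (3) and Lemmas 2 and 3 hold with $m_A,M_A,v_A$. The indices $s,t$ in Lemma 2 need not be active.

At the end of a failed phase, some $t\in I_{\rm up}$ and $s\in I_{\rm low}$ have $G_t-G_s>\epsilon$, and at least one of them is inactive. Suppose $t$ was deleted at $x^q$ and $s$ was not deleted earlier; the other case is symmetric. Since $x_t$ has not moved, $t\in I_{\rm up}(x^q)$. So it was deleted because $G_t<M_A$.

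Let $r\ge q$ be the first index with $s\in I_{\rm low}(x^r)$. Either $r=q$ or $s$ has just been updated, so $s$ is active on arrival at $x^r$, and $G_s\ge M_A$ there. Apply Lemma 2 to $G_t-M_A$ from $q$ to $r$, and to $G_t-G_s$ afterwards. This gives $\epsilon<\Lambda\sum\theta_k$, summed over the phase. Every step has $b_k>\sigma\epsilon$, so by (3) the phase decreases $f$ by more than $\sigma\epsilon^2/(2\Lambda)$.

Each phase ends with $\omega\le\epsilon$. By (5), the end values in a given cell lie in an interval of length $2\gamma\epsilon^2$. At most $1+4\gamma\Lambda/\sigma$ failed phases therefore end in that cell.

Set aside the first $2l+1$ iterations of every phase. There are at most $2N$ of these. Every remaining iterate satisfies Lemma 3(b) with $v_A$, so the count in the proof of Theorem 5 applies to them. ■

Thus the number of times the full gradient must be rebuilt is bounded independently of $\epsilon$.

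## 5. Worst-Case Examples

This section shows that neither the number $d+1$ in (6) nor the exponential growth of $N$ can be avoided.

### 5.1 A Common Construction

Let $\Phi(z)$ be a quadratic with Hessian $H$, and let $\lambda$ be real. Represent each $z_r$ by two *partner* variables $x_r,x_{r'}$, and put

$$z_r=\frac{x_r-x_{r'}}2,\qquad w_r=\frac{x_r+x_{r'}}2,\qquad F(x)=2\Phi(z)+\lambda\|w\|^2.\tag{9}$$

The Hessian of $F$ has the eigenvalues of $H$, together with $\lambda$. Partners have $a_{rr'}=2H_{rr}$. If $H$ is positive semi-definite, any other two distinct variables have $a_{st}\ge\lambda$.

At $w=0$, the entries of $-\nabla F$ at $r$ and $r'$ are $-\partial_r\Phi$ and $\partial_r\Phi$. A step of length $\theta$ on two partners preserves $w=0$ and moves $z_r$ downhill by $\theta$.

### 5.2 The Number $d+1$ Is Optimal

**Theorem 8** *For every $d\ge1$ there is a problem (1) with $l=3d+7$, $C=1$, and $K$ positive definite, whose solution has $|D|=d$, and a run of Algorithm 1 on it with*
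$$\limsup_{k\to\infty}\,h_{k+d}/h_k=1.$$

**Proof** *The quadratic.* For $\xi\in\mathbb R^3$ and $\zeta\in\mathbb R^d$, let $\pi=2\xi_1+\xi_2-2\xi_3$ and
$$\Phi=16\xi_1^2+16\xi_2^2+\tfrac92\xi_3^2-14\xi_1\xi_2-9\xi_2\xi_3+\frac1d\sum_{t=1}^d\big(\tfrac12\zeta_t^2-\zeta_t\pi\big).$$
Completing squares gives
$$\Phi=\frac12\xi^T\begin{bmatrix}28&-16&4\\-16&31&-7\\4&-7&5\end{bmatrix}\xi+\frac1{2d}\sum_t(\zeta_t-\pi)^2.$$
The leading minors are $28$, $612$, and $2088$, so $\Phi$ is positive definite.

Use the coordinates $z=(\xi_1,\xi_2,\xi_3/3,\zeta/(40d))$, and let $\bar\zeta$ be the mean of the $\zeta_t$. The derivatives with respect to $z$ are
$$\partial_1\Phi=32\xi_1-14\xi_2-2\bar\zeta,\qquad\partial_2\Phi=32\xi_2-14\xi_1-9\xi_3-\bar\zeta,$$
$$\partial_3\Phi=27(\xi_3-\xi_2)+6\bar\zeta,\qquad\partial_{3+t}\Phi=40(\zeta_t-\pi).$$
Form $F$ by (9) with $\lambda>8\max_rH_{rr}$.

*The SVM problem.* Give the $2d+6$ variables of $F$ the label $+1$, and feature vectors $\phi_t$ whose Gram matrix is the Hessian of $F$. Set $x_t^*=1$ for the $d$ primed variables belonging to $\zeta$, and $x_t^*=1/(d+6)$ for the other $d+6$. Let $\psi=\sum_tx_t^*\phi_t/(d+1)$.

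Add $d+1$ instances with label $-1$, value $x^*_t=-1$, and features $\psi+o_1,\dots,\psi+o_{d+1}$. Here the $o_r$ are orthonormal and orthogonal to all $\phi_t$. The features are linearly independent, so $K$ is positive definite.

The point $x^*$ is feasible, and the sum of all features weighted by $x^*$ is $-\sum_ro_r$. Hence $G(x^*)$ equals $1$ on the positive class and $0$ on the negative class. So $x^*$ is optimal, $E$ is the positive class, and $|D|=d$.

*The selection.* Keep the negative class at its bound, and read $z,w$ from the displacement $x-x^*$. Then $f(x)-f(x^*)=F(x-x^*)$, and $G=1-\nabla F$ on the positive class. Near $x^*$ with $w=0$, the only relevant bounds are $\zeta_t\ge0$.

Let $u_r$ be the largest value of $G-1$ over the members of pair $r$ in $I_{\rm up}$. Then $u_r=|\partial_r\Phi|$, except that $u_{3+t}=-\partial_{3+t}\Phi$ when $\zeta_t=0$. A negative instance is never selected, since it has $G$ near $0$ and is not in $I_{\rm low}$. So $i$ comes from a pair with the largest $u_r$.

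The partner of $i$ has score $4u_r^2/(2H_{rr})$, and any other candidate has score at most $4\|\nabla\Phi\|_\infty^2/\lambda$. Thus the partner is selected whenever

$$\|\nabla\Phi\|_\infty\le2\max_ru_r.\tag{10}$$

The step then minimizes $\Phi$ over $z_r$, subject to $\zeta\ge0$.

*The run.* Start from $w=0$ and

$$\xi=(s+\delta,s,s),\qquad\zeta_1=\dots=\zeta_d=s+2\delta,\tag{11}$$

where $s>0$ and $\delta/s>0$ are small. We claim that the run passes through the six stages below. The four middle columns are in units of $s/2$ and omit terms of order $\delta/s$. In stages 2, 4, and 6, the column $\partial_{3+t}\Phi$ refers to any $\zeta_t$ not yet updated in that stage. The last column is exact.

| Stage | $\xi$ | $\bar\zeta$ | $(\partial_1\Phi,\partial_2\Phi,\partial_3\Phi)$ | $\partial_{3+t}\Phi$ | Update |
|---|---|---|---|---|---|
| 1 | $(2,2,2)$ | $2$ | $(32,16,12)$ | $0$ | $\xi_1\leftarrow s/2+\delta/8$ |
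| 2 | $(1,2,2)$ | in $[0,2]$ | $(4-2\bar\zeta,\,32-\bar\zeta,\,6\bar\zeta)$ | $80$ | each $\zeta_t\leftarrow\delta/4$ |
| 3 | $(1,2,2)$ | $0$ | $(4,32,0)$ | $0$ | $\xi_2\leftarrow s/2+\delta/16$ |
| 4 | $(1,1,2)$ | $0$ | $(18,0,27)$ | $40$ | each $\zeta_t\leftarrow0$ (clipped) |
| 5 | $(1,1,2)$ | $0$ | $(18,0,27)$ | $40$, with $\zeta_t=0$ | $\xi_3\leftarrow s/2+\delta/16$ |
| 6 | $(1,1,1)$ | in $[0,1]$ | $(18-2\bar\zeta,\,9-\bar\zeta,\,6\bar\zeta)$ | $-40$ | each $\zeta_t\leftarrow s/2+3\delta/16$ |

Each update sets the corresponding derivative to zero, except in stage 4, where $\pi=-s/2+5\delta/16<0$. A variable $\zeta_t$ already updated in the current stage has $u_{3+t}\le0$.

In every row, the indicated variable has the largest $u_r$ by a fixed margin, apart from ties among the $\zeta_t$. Condition (10) also holds with a margin. This proves the claim for small $\delta/s$.

After stage 6, the point again has the form (11), with $s'=s/2+\delta/16$ and $\delta'=\delta/16$. Since $s'<s$ and $0<\delta'/s'\le\delta/(8s)$, the six stages repeat forever, and $\delta/s\to0$.

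The $d$ iterations of stage 4 decrease $f$ by $O(s\delta)$. The gap before them is at least a constant times $s^2$. The ratio of the gaps after and before stage 4 therefore tends to one. ■

In particular, the one-step conclusion of Theorem 1 can fail with a single degenerate variable.

### 5.3 The Exponential Factor Is Necessary

We use a process on bits $\beta_1,\dots,\beta_{5q}$. Its threefold recursion is modeled on the Max-Cut construction of Michel and Scott (2024). Our task is to make every state nearly stationary while keeping the Hessian well conditioned.

Give bit $r$ the *target*
$$\pi_1=1,\qquad\pi_r=\beta_{r-5}-\beta_{r-3}+\beta_{r-1}\ \ (r=6,11,\dots),\qquad\pi_r=\beta_{r-1}\ \ \text{otherwise}.$$
Bit $r$ is *settled* if $\beta_r=\pi_r$. Bit $t$ *reads* bit $r$ if $\beta_r$ occurs in $\pi_t$. Each bit has at most two readers, and they have larger indices. Starting from all zeros, repeatedly flip the unsettled bit of largest index.

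**Lemma 9** *The process makes at least $3^q$ flips. At all times, every target is $0$ or $1$, and all readers of an unsettled bit are settled.*

The proof is a short induction, given in Appendix A. Below we take $\tau=1$. For another $\tau$, multiply $K$ by $\tau$ and divide the bounds by $\tau$; the violations along the run do not change.

**Theorem 10** *Let $q\ge1$, $l=10q+2$, and $0<\epsilon\le10^{-10q}$. There is a problem (1), with all eigenvalues of $K$ in $[-3/2,-1/2]$ and $V\le5l$, on which a run of Algorithm 1 from $\alpha=0$ needs at least*
$$\tfrac15\,3^q\log_2(1/\epsilon)$$
*iterations to reach $v\le\epsilon$.*

**Proof** *The quadratic.* For $1\le r\le5q$, let $c_r=10^{-r}$ and $\epsilon_r=\epsilon(1+r/(5q))$. For $z_r\in[0,c_r]$, put $\beta_r=z_r/c_r$, extend the targets by the same formulas, and define
$$\Phi(z)=\sum_{r=1}^{5q}\Big[\tfrac12(z_r-c_r\pi_r)^2+\Big(1-\frac{\epsilon_r}{c_r}\Big)z_r(c_r-z_r)\Big].$$
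Its Hessian is $H=(I-R)^T(I-R)-2\,\mathrm{diag}(1-\epsilon_r/c_r)$. Here $R_{tr}=\pm c_t/c_r$ if $t$ reads $r$, and $R_{tr}=0$ otherwise. The absolute row and column sums of $R$ are at most $1/9$, so

$$\|H+I\|\le\tfrac29+\tfrac1{81}+4\cdot10^{-5}<\tfrac14.\tag{12}$$

When $z_r$ is at a bound, let $u_r=-(1-2\beta_r)\partial_r\Phi$ be its inward rate of descent. Otherwise let $u_r=|\partial_r\Phi|$. At a vertex of the box,
$$\partial_r\Phi=c_r(\beta_r-\pi_r)+(c_r-\epsilon_r)(1-2\beta_r)-\sum_tR_{tr}c_t(\beta_t-\pi_t).$$
Consider a vertex visited by the bit process. By Lemma 9, the sum vanishes if $r$ is unsettled, and it always has modulus at most $c_r/50$. An unsettled bit has $\beta_r-\pi_r=-(1-2\beta_r)$. Therefore

$$u_r=\epsilon_r\ \text{ if $r$ is unsettled},\qquad u_r\le-c_r+\epsilon_r+c_r/50<0\ \text{ otherwise}.\tag{13}$$

*The SVM problem.* To obtain the linear term of (1), add a coordinate $z_0\in[0,c_0]$ with $c_0=10q$. Let $g_r=1+\partial_r\Phi(0)\in[0.9,1.1]$ and
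$$\tilde\Phi=\Phi(z)-z_0-\tfrac12z_0^2-(1-z_0/c_0)\sum_{r\ge1}g_rz_r.$$
Every partial derivative of $\tilde\Phi$ at the origin equals $-1$. Apply (9) to $\tilde\Phi$ with $\lambda=-1$, labels $y_r=1$ and $y_{r'}=-1$, and bounds $C_r=C_{r'}=c_r$. Up to an additive constant, this is a problem (1).

The coupling to $z_0$ has norm $\|g\|/c_0<1/4$. With (12), this places the eigenvalues of $K$ in $[-3/2,-1/2]$. Feasible points have $\|x\|\le\sqrt2\,l$, so $V\le2+3\sqrt2\,l\le5l$.

*The run.* From now on, define the $u_r$ using $\tilde\Phi$. All $a_{ij}$ are negative, so all $\bar a_{ij}=1$. At $w=0$ we have $m=-M=\max_ru_r$. If this maximum is positive and attained only at $r$, the algorithm selects pair $r$ and moves $z_r$ by $2u_r$, or to its bound.

At the origin all $u_r=1$. Let the tie go to pair $0$, as it does in the pseudo code of Fan et al. when this pair is listed last. Afterwards $u_0=1+z_0$ and $u_r=1-g_rz_0/c_0$, so $z_0$ rises to $c_0$. From then on $u_0<0$, and $\tilde\Phi$ equals $\Phi$ plus a constant.

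By (13), at each vertex of the bit process the algorithm selects the unsettled bit $r$ of largest index. After $z_r$ has moved a distance $\rho<c_r$, (12) gives
$$\epsilon_r+\tfrac34\rho\le u_r\le\epsilon_r+\tfrac54\rho,$$
while every other $u_t$ has grown by at most $\rho/4$. So the algorithm stays with $z_r$ until the flip is complete, and $v=2u_r>\epsilon$ throughout. It therefore reproduces the whole bit process.

Each step multiplies $\rho+2\epsilon$ by at most $4$. Since $c_r\ge\sqrt\epsilon$, a flip takes $k$ steps with $2\epsilon\,4^k\ge\sqrt\epsilon$. Thus
$$k\ge\tfrac14\log_2(1/\epsilon)-\tfrac12\ge\tfrac15\log_2(1/\epsilon).$$
Lemma 9 completes the proof. ■

Every problem with this spectrum has $\Lambda\le3$ and $\sigma^2\ge1/3$, and it admits $\gamma=l/4$. If also $V\le5l$, Theorem 5 gives $O(l^23^l\log(l/\epsilon))$ iterations. For $\epsilon\le10^{-l}$, the worst case over this class is therefore $2^{\Theta(l)}\log(1/\epsilon)$.

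## 6. Discussion and Conclusions

The two assumptions of Theorem 1 play different roles. Positive definiteness is not needed for linear convergence, although for an indefinite kernel the limit is only guaranteed to be stationary. Nondegeneracy controls how often the gap contracts: with $d$ degenerate variables, $d+1$ iterations always suffice in the end, and $d$ may not. The whole run obeys a logarithmic bound that is independent of the starting point and survives shrinking.

Some questions remain. The problems in Theorem 10 depend on $\epsilon$ and use unequal bounds $C_t$; we have not proved the same lower bound for a common $C$. The base of the exponential lies between $3^{1/10}$ and $3$. Finally, our upper bounds also hold for the maximal violating pair, so they do not decide whether second order selection has a better rate, as Fan et al. asked.

## Appendix A. Proof of Lemma 9

Group the bits into $q$ blocks of five. Call a block *started* when its first bit is unsettled with a target in $\{0,1\}$, and all later bits are settled. Its five bits are then equal.

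We prove the following by induction from the last block to the first. Once a block is started, the process flips its five bits in order and settles all later bits before touching an earlier one. Meanwhile, the last two assertions of the lemma hold for this block and all later ones.

From $00000$, the block passes through $10000$, $11000$, $11100$, $11110$, $11111$. The target of the next block's first bit, initially $0$, takes the values $1,1,0,0,1$. From $11111$, all these values are complemented. So exactly the first, third, and fifth flips start the next block, if there is one. By induction, that block finishes before the present one continues.

At most one bit of the present block is unsettled at any time. If it is the second or fourth, its only reader is the following bit, which is settled. If it is the first, third, or fifth, all later bits are settled. This completes the induction.

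Initially the first block is started. The last block is therefore started $3^{q-1}$ times and makes $5\cdot3^{q-1}\ge3^q$ flips. ■

## References

C.-C. Chang and C.-J. Lin. LIBSVM: A library for support vector machines. *ACM Transactions on Intelligent Systems and Technology*, 2(3):27, 2011.

P.-H. Chen, R.-E. Fan, and C.-J. Lin. A study on SMO-type decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 17:893–908, 2006.

R.-E. Fan, P.-H. Chen, and C.-J. Lin. Working set selection using second order information for training support vector machines. *Journal of Machine Learning Research*, 6:1889–1918, 2005.

E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

T. Joachims. Making large-scale SVM learning practical. In *Advances in Kernel Methods*. MIT Press, 1998.

S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13:637–649, 2001.

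S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems*, 2015.

J. Lee and S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460, 2026.

G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Foundations of Computational Mathematics*, 18:1199–1232, 2018.

C.-J. Lin. On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks*, 12:1288–1298, 2001a.

C.-J. Lin. Linear convergence of a decomposition method for support vector machines. Technical report, National Taiwan University, 2001b.

N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *Conference on Learning Theory*, 2009.

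Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM Journal on Optimization*, 2:43–54, 1992.

L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2024.

J. C. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods*. MIT Press, 1998.

A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

F. Rinaldi and D. Zeffiro. A unifying framework for the analysis of projection-free first-order methods under a sufficient slope condition. arXiv:2008.09781, 2020.

J. She and M. Schmidt. Linear convergence and support vector identification of sequential minimal optimization. In *NeurIPS Workshop on Optimization for Machine Learning*, 2017.

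P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.

P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
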